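# An efficiency bound for conditional coverage in high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close the conditional coverage probability of a short prediction interval can be to its nominal level when the number of features $p$ is proportional to the sample size $n$. We consider linear models with Gaussian features, unrestricted coefficients and $p/n\to\kappa\in(0,1)$. The error density ranges over root-$n$ neighbourhoods of a density $e^{-\rho}$, where $\rho''$ is bounded and bounded away from zero. Among all prediction sets of asymptotically minimal length, we determine the exact local asymptotic minimax value of the truncated squared coverage error. It is strictly larger than the error of calibration on $n$ independent test observations. It is attained by the leave-one-out interval around Pitman's estimator. For normal errors, this is the least-squares interval of Steinberger and Leeb.

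## 1. Introduction

A predictor is often fitted once, to a sample $T_n=(x_i,y_i)_{i=1}^n$, and then applied to many new feature vectors $x_0$. A prediction interval for the response $y_0$ should then have about the right coverage conditionally on $T_n$. Steinberger and Leeb (2023) obtain this property by adding empirical quantiles of the leave-one-out residuals to the point prediction. They require the predictor to be stable and to have bounded estimation error, but it need not be consistent. For least squares with $p/n\to\kappa$, they also find the limiting interval length.

Could another method come closer to the nominal level without being longer? There are reasons to expect so. The leave-one-out residuals are dependent, they come from fits other than the one in use, and their empirical distribution retains little of the sample.

We show that the answer is no, in the local minimax sense, for Gaussian features and strongly log-concave errors with Lipschitz score, provided that the best equivariant predictor is used. There are three results.

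1. We compute the limiting covariance of the error made by the empirical distribution of the leave-one-out residuals (Theorem 1).
2. We show that no estimator of the conditional distribution of the prediction error does better (Theorem 2).
3. We extend the lower bound to all prediction sets of asymptotically minimal length, and show that the leave-one-out interval attains it (Theorem 3). The competitors may have any centre, variable width, or several components.

For normal errors and level $1-\alpha$, the optimal squared coverage error is $V/n$, with

$$V=\alpha(1-\alpha)+\frac{4\kappa}{1-\kappa}\,z^2\phi(z)^2,\qquad z=\Phi^{-1}(1-\alpha/2).\tag{1}$$

Here $\phi$ and $\Phi$ are the standard normal density and distribution function.

The reason for efficiency is an exact identity. After the coefficients are integrated out, the score for a perturbation $h$ of the error density is the centred sum of the posterior means of the $h(u_i)$, where $u_i$ is the $i$-th error. This sum is itself a leave-one-out statistic. We show that such statistics approximate the empirical distribution of the leave-one-out residuals at the root-$n$ scale.

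Section 2 states the results and Section 3 discusses their scope. Proofs are in the appendix.

### 1.1. Related work

*Conditional coverage.* Guarantees under stability were extended by Amann, Leeb and Steinberger (2025) and Liang and Barber (2025). They include the jackknife+ of Barber et al. (2021). Bian and Barber (2023) show that the jackknife+ and full conformal prediction can fail conditionally without such assumptions. These works study particular methods, whereas our lower bound covers all methods.

*Cross-validation.* Bayle et al. (2020) and Austern and Zhou (2025) prove limit theorems under stability conditions. Bates, Hastie and Tibshirani (2024) show that treating the residuals as independent can understate the variance. A recent preprint, *The Variance of Cross-Validation in the Proportional Regime* (arXiv:2612.41595), gives limit formulae for this variance. Thus the variance inflation seen in Theorem 1 is a known phenomenon. Our contribution is to show that no method can avoid it.

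*Efficiency.* For efficient estimation of an error distribution when the regression function can be estimated consistently, see Müller, Schick and Wefelmeyer (2007). In high dimensions, ordinary residuals no longer mimic the errors (Mammen, 1996). The optimal estimation error $\tau$ below is due to Bean et al. (2013). We know of no earlier sharp efficiency bound for conditional coverage with unknown error density and $p$ proportional to $n$.

*Methods.* We add observations one at a time, as in the cavity method (Talagrand, 2011; for log-concave measures, Barbier, Panchenko and Sáenz, 2022). We also use the second-moment calculation of Rogers and Wagner (1978) and the identity behind the van Trees inequality (Gill and Levit, 1995).

## 2. Main results

### 2.1. The class of distributions

Throughout, $p/n\to\kappa\in(0,1)$, and $\alpha\in(0,1)$ is fixed. We also fix a reference density $f$.

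**(C1)** We have $f=e^{-\rho}$, where $\rho\in C^2(\mathbb R)$ and $0<c_0\le\rho''\le C_0<\infty$.

For $M>0$, let $\mathcal P_n(M)$ be the class of all distributions $P$ with the following property.

**(C2)** The pairs $(x_i,y_i)$, $0\le i\le n$, are i.i.d., with $x_i\sim N(0,\Sigma)$ and $y_i=x_i'\beta+u_i$. Here $\beta\in\mathbb R^p$ and the positive definite matrix $\Sigma$ are arbitrary. The error $u_i$ is independent of $x_i$ and has density $e^{-\rho_P}$, where $\rho_P\in C^2(\mathbb R)$ and
$$\max_{j=0,1,2}\|\rho_P^{(j)}-\rho^{(j)}\|_\infty\le M/\sqrt n .$$

The errors need not be centred. We predict $y_0$ by $x_0'\hat\beta$, where

$$\hat\beta=\frac{\int b\prod_{i=1}^n f(y_i-x_i'b)\,db}{\int\prod_{i=1}^n f(y_i-x_i'b)\,db}$$

is the regression version of the estimator of Pitman (1939). If $f$ is a centred normal density, then $\hat\beta$ is the least-squares estimator.

Write $\hat\beta^{[i]}$ for the estimator computed without observation $i$, and put

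$$\hat F_n(s)=\frac1n\sum_{i=1}^n 1\{y_i-x_i'\hat\beta^{[i]}\le s\},\qquad \tilde F_n(s)=P(y_0-x_0'\hat\beta\le s\,\|\,T_n).$$

### 2.2. The limiting constants

Let $u\sim f$ and $N\sim N(0,1)$ be independent. For $\tau>0$, let $g$ and $G$ be the density and distribution function of $R=u+\tau N$, and let $\psi=-g'/g$. Tweedie's formula and the Brascamp–Lieb inequality give

$$E[u\,\|\,R]=R-\tau^2\psi(R),\qquad 0<1-\tau^2\psi'(R)=\frac{\operatorname{Var}(u\,\|\,R)}{\tau^2}\le\frac1{1+c_0\tau^2}.\tag{2}$$

In particular, $\psi'$ is bounded and $g$ is strictly log-concave. We fix $\tau$ and define $\chi$ by

$$\tau^2E\psi(R)^2=\kappa,\qquad \chi=\frac{\tau^2}{E[\psi'(R)(1-\tau^2\psi'(R))]}.\tag{3}$$

The first equation has exactly one solution. Its left side tends to $0$ and $1$ as $\tau$ tends to $0$ and $\infty$. Its derivative in $\tau^2$ is the positive denominator of $\chi$, by the heat-flow identity $dE\psi^2/d\tau^2=-E\psi'^2$ (McKean, 1966). Finally, set

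$$K(s,t)=G(s\wedge t)-G(s)G(t)+\chi\,g'(s)g'(t).$$

### 2.3. Estimating the distribution of the prediction error

**Theorem 1.** *Assume (C1), fix $M$, and let $P_n\in\mathcal P_n(M)$. Put $Z_n=\sqrt n(\hat F_n-\tilde F_n)$. If $s_n\to s$ and $t_n\to t$ in $\mathbb R$, then*
$$E_{P_n}[Z_n(s_n)Z_n(t_n)]\to K(s,t).$$

The high dimension therefore adds a term of rank one to the covariance of the Brownian bridge. This term cannot be removed.

**Theorem 2.** *Assume (C1) and fix $s\in\mathbb R$. There are numbers $\epsilon_M$, tending to zero as $M\to\infty$, such that every sequence of estimators $W_n=W_n(T_n)$ satisfies*
$$\liminf_{n\to\infty}\sup_{P\in\mathcal P_n(M)}E_P\big[n(W_n-\tilde F_n(s))^2\wedge M\big]\ge K(s,s)-\epsilon_M .$$

### 2.4. Conditional coverage and interval length

Let $(q_1,q_2)=\{g>\gamma\}$ be the shortest interval of $g$-probability $1-\alpha$, and put $\alpha_j=G(q_j)$. For symmetric $f$, these levels are $\alpha/2$ and $1-\alpha/2$. With $\hat q_j=\inf\{s:\hat F_n(s)\ge\alpha_j\}$, the leave-one-out interval is
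$$PI(T_n,x_0)=x_0'\hat\beta+(\hat q_1,\hat q_2].$$

For any jointly measurable prediction set $A_n(T_n,x_0)\subseteq\mathbb R$, define its conditional coverage, conditional mean length and risk by

$$\operatorname{cov}(A_n)=P(y_0\in A_n\,\|\,T_n),\qquad \ell(A_n)=E_P[\operatorname{Leb}(A_n)\,\|\,T_n],$$

$$\mathcal R_M(A_n)=\sup_{P\in\mathcal P_n(M)}E_P\big[n(\operatorname{cov}(A_n)-(1-\alpha))^2\wedge M\big].$$

Call $(A_n)$ *short on $\mathcal P_n(M)$* if, for each $\epsilon>0$,
$$\sup_{P\in\mathcal P_n(M)}P(\ell(A_n)>q_2-q_1+\epsilon)\to0 .$$
Some restriction on length is needed. If $\Sigma$ is known, one can obtain exact coverage by reporting $\mathbb R$ or $\emptyset$ according to the value of $x_0$.

**Theorem 3.** *Assume (C1), and let*
$$V=\alpha(1-\alpha)+\chi\,\big(g'(q_2)-g'(q_1)\big)^2 .$$
*There are numbers $\epsilon_M\to0$ such that the following hold for every $M$.*

*(i) The interval $PI$ is short on $\mathcal P_n(M)$, and $\limsup_n\mathcal R_M(PI)\le V$.*

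*(ii) If $\operatorname{cov}(A_n)\to1-\alpha$ in probability, uniformly over $\mathcal P_n(M)$, then $\sup_{P\in\mathcal P_n(M)}P(\ell(A_n)>q_2-q_1-\epsilon)\to1$ for each $\epsilon>0$.*

*(iii) Every sequence that is short on $\mathcal P_n(M)$ satisfies $\liminf_n\mathcal R_M(A_n)\ge V-\epsilon_M$.*

Part (ii) shows that "short" means asymptotically as short as possible. The competitors in Theorems 2 and 3 may know $f$, $M$ and $\Sigma$. If $f$ is symmetric about zero, Theorem 3 remains true when $\mathcal P_n(M)$ is restricted to symmetric, and hence centred, errors.

### 2.5. Least squares and sample splitting

For $f=N(0,\sigma^2)$, equation (3) gives $\tau^2=\sigma^2\kappa/(1-\kappa)$ and $\chi=\sigma^4\kappa/(1-\kappa)^3$. This yields (1). The interval $PI$ then depends on neither $\sigma$ nor $\kappa$.

Calibration on $m$ independent observations has squared coverage error about $\alpha(1-\alpha)/m$. At level 90%, formula (1) gives $V\approx0.09+0.115\,\kappa/(1-\kappa)$. For calibrating a short interval, the training sample is therefore worth about $0.44n$ test observations at $\kappa=0.5$, and about $0.16n$ at $\kappa=0.8$.

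Least squares with sample splitting is short only if $o(n)$ observations are held out. Its coverage error is then of larger order than $n^{-1/2}$.

## 3. Discussion

Since $g'(q_1)>0>g'(q_2)$, we always have $V>\alpha(1-\alpha)$. Inconsistency of the predictor does not prevent conditional validity, but it limits the accuracy of conditional coverage for every short prediction set.

The optimality is local. The predictor uses the reference density $f$, and we do not construct one procedure that is efficient at every $f$. We also do not treat non-Gaussian or randomly scaled features, which Steinberger and Leeb allow. The sharp constant is for truncated quadratic loss, and we do not claim asymptotic normality.

## Appendix: Proofs

Fix $M$ and an arbitrary sequence $P_n\in\mathcal P_n(M)$, with error densities $f_n=e^{-\rho_n}$. Limits proved along all such sequences are uniform over $\mathcal P_n(M)$. By linear invariance we take $\Sigma=I$. We take $n$ so large that $c_0/2\le\rho_n''\le2C_0$.

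We write $\xi_n=O_*(a_n)$ if $\|\xi_n\|_q=O(a_n)$ for every finite $q$. The letter $c$ denotes constants that do not depend on $n$.

Let $S$ be a sample of size $n$, $n-1$ or $n-2$, with design matrix $X$ and response vector $Y$. Let $z_1,z_2$ be further independent observations, $z_j=(x_j,y_j)$, and write $S+z$ for an enlarged sample. Define the probability measures

$$\nu_S(db)\propto\prod_{(x,y)\in S}f_n(y-x'b)\,db,\qquad \hat\nu_S(db)\propto\prod_{(x,y)\in S}f(y-x'b)\,db .$$

Their means are $b_S$ and $\hat\beta_S$, and their covariance matrices are $C_S$ and $\hat C_S$. Integration under $\nu_S$ is denoted by $\langle\cdot\rangle_S$. Put

$$e_S=\beta-\hat\beta_S,\qquad r_j=y_j-x_j'\hat\beta_S,\qquad \Delta(x,r)=\hat\beta_{S+(x,\,x'\hat\beta_S+r)}-\hat\beta_S .$$

Conditioning on $X$ and $Y-X\hat\beta_S$ confines the error vector to a translate of the column space of $X$. There it has density proportional to $\prod f_n(u_i)$. This gives *Pitman's identity*:

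> Given $X$ and $Y-X\hat\beta_S$, the vector $e_S$ has the law of $b-\hat\beta_S$ under $\nu_S$.

### A.1. Moment bounds

Both measures are $\lambda$-strongly log-concave, with $\lambda=c_0\lambda_{\min}(X'X)/2$. Under such a measure, the covariance matrix has norm at most $1/\lambda$, and every 1-Lipschitz function has centred $L^q$ norm at most $c_q\lambda^{-1/2}$ (Bakry, Gentil and Ledoux, 2014). We refer to these facts as *concentration*.

We have $\|X\|_{op}=O_*(\sqrt n)$ and $1/\lambda=O_*(1/n)$. The latter follows from the bound
$$P(\lambda_{\min}(X'X)\le t)\le(mt)^{(m-p+1)/2}/(m-p+1)!$$
for an $m\times p$ Gaussian matrix (Chen and Dongarra, 2005). Below, $\mathcal W_q$ is the Wasserstein distance.

**Lemma A.1.**

*(a) $\mathcal W_2(\nu_S,\hat\nu_S)=O_*(n^{-1/2})$, $\|C_S-\hat C_S\|_F=O_*(1/n)$, and $\|e_S\|=O_*(1)$.*

*(b) For each $q$ there is $\Gamma=\Gamma(S,x_2)=O_*(n^{-1/2})$ such that, for all $r$ and $z=(x_2,x_2'\hat\beta_S+r)$,*
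$$\mathcal W_q(\nu_S,\nu_{S+z})+\|\Delta(x_2,r)\|\le(1+|r|)\Gamma .$$

*(c) $\|e_{S+z_2}\|^2-\|e_S\|^2=O_*(1/n)$ and $\operatorname{Var}\|e_S\|^2=O(1/n)$.*

*(d) $\operatorname{tr}C_S-E\|e_S\|^2\to0$ in probability, and $\liminf E\|e_S\|^2>0$.*

*Proof.* Let $\mu$ and $\mu'\propto e^{-W}\mu$ be two of the measures under consideration. Then

$$\mathcal W_q(\mu,\mu')\le\lambda^{-1}\|\nabla W\|_{L^q(\mu)}.\tag{4}$$

This is the standard synchronous coupling bound. Run the two stationary Langevin diffusions with the same Brownian motion. Their distance $d_t$ satisfies $\dot d_t\le-\lambda d_t+\|\nabla W(b_t)\|$, where $b_t\sim\mu$. Integrate, apply Minkowski's inequality, and let $t\to\infty$.

(a) Take $W(b)=\sum(\rho-\rho_n)(y_i-x_i'b)$ in (4). Its gradient has norm at most $M\|X\|_{op}$, which gives the first claim. For the second, couple the measures and use

$$\|\operatorname{Cov}(\xi,\zeta)\|_F^2\le E\|\xi\|^2\,\|\operatorname{Cov}(\zeta)\|_{op},\tag{5}$$

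with $\xi$ the difference of the coupled vectors. The third follows from Pitman's identity and concentration.

(b) Apply (4) to both kinds of measure. The gradient of the added term has norm at most $c\|x_2\|(1+|r|+|x_2'(b-\hat\beta_S)|)$. Now use concentration and (a).

(c) Write $\Delta=\Delta(x_2,r_2)$, which is $O_*(n^{-1/2})$ in norm. Then
$$\|e_S\|^2-\|e_{S+z_2}\|^2=\|\Delta\|^2+2\Delta'e_{S+z_2}.$$
Apply Pitman's identity to $S+z_2$; the conditioning determines $\Delta$. By (a) and concentration, the conditional mean of $\Delta'e_{S+z_2}$ and the deviation from it are both $O_*(1/n)$. The Efron–Stein inequality gives the variance bound.

(d) By Pitman's identity, $\operatorname{tr}C_S+\|b_S-\hat\beta_S\|^2$ is a conditional expectation of $\|e_S\|^2$. The first claim follows from (a) and (c).

With $U(b)=\sum\rho_n(y_i-x_i'b)$, integration by parts gives

$$\operatorname{Cov}_{\nu_S}(b,\nabla U)=I,\qquad \operatorname{Cov}_{\nu_S}(\nabla U)=\langle\nabla^2U\rangle_S .\tag{6}$$

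Hence $p^2\le2C_0\operatorname{tr}(C_S)\operatorname{tr}(X'X)$, which proves the second claim. ∎

Pass to a subsequence along which $E\|e_S\|^2$ converges. By (c), the limit is the same for the three sample sizes. For now, denote it by $\tau^2$ and define $g$ and $\psi$ accordingly. Lemma A.3 identifies it with the solution of (3).

### A.2. Adding one or two observations

**Lemma A.2.** *Let $\nu$ be $\nu_S$ or $\hat\nu_S$. Let $C$ be its covariance matrix and let $\delta$ be $b$ minus its mean. Let $v_n\to v$ and $w_n\to w$ pointwise, with uniformly bounded Lipschitz constants. Then*

$$\int v_n(x_1'\delta)\,d\nu=Ev(\tau N)+o_P(1),\tag{7}$$

$$\operatorname{Cov}_\nu\big(v_n(x_1'\delta),w_n(x_2'\delta)\big)=x_1'Cx_2\,Ev'(\tau N)\,Ew'(\tau N)+o_P(n^{-1/2}),\tag{8}$$

$$\big\|\operatorname{Cov}_\nu(\delta,w_n(x_2'\delta))-Cx_2\,Ew'(\tau N)\big\|=o_P(n^{-1/2}).\tag{9}$$

*Proof.* Condition on $S$, and write $E_x$ for integration over $x_1,x_2$. Let $V_k$ and $V_{\ge k}$ be the parts of $v_n(x_1'\delta)$ of Hermite degree $k$ and of degree at least $k$ in $x_1$. Define $W_k$ and $W_{\ge k}$ likewise for $w_n(x_2'\delta)$.

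Let $\delta,\tilde\delta$ be independent draws, and let $\omega$ be the cosine of their angle. Mehler's formula and the Cauchy–Schwarz inequality give

$$|E_x[V_{\ge k}(\delta)V_{\ge k}(\tilde\delta)]|\le Q_k:=c(1+\|\delta\|)(1+\|\tilde\delta\|)|\omega|^k .$$

The same bound holds for $V_k$, $W_k$ and $W_{\ge k}$.

By concentration, the projection of $\delta$ on any fixed unit vector has $L^q(\nu)$ norm $O_P(n^{-1/2})$, uniformly in that vector. Also $\|\delta\|$ concentrates at $\tau$, and $\nu(\|\delta\|<\tau/2)=O_P(n^{-q})$ for every $q$. Consequently,
$$\|Q_k\|_{L^2(\nu\otimes\nu)}=O_P(n^{-k/2}).$$

Writing squares of $\nu$-integrals as integrals over $(\delta,\tilde\delta)$, we obtain

$$E_x\operatorname{Cov}_\nu(V_1,W_{\ge2})^2+E_x\operatorname{Cov}_\nu(V_{\ge2},W_{\ge1})^2=O_P(n^{-3/2}).$$

The terms $V_0$ and $W_0$ are Lipschitz functions of $\|\delta\|$, so their variances are $O_P(1/n)$. Thus $\operatorname{Cov}_\nu(V_0,W_0)=O_P(1/n)$, and

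$$E_x\operatorname{Cov}_\nu(V_0,W_{\ge1})^2\le\operatorname{Var}_\nu(V_0)\,\|Q_1\|_{L^2(\nu\otimes\nu)}=O_P(n^{-3/2}).$$

The pair $(V_{\ge1},W_0)$ is treated in the same way.

It remains to consider $V_1=a_v(\delta)x_1'\delta$ and $W_1=a_w(\delta)x_2'\delta$. Here
$$a_v(\delta)=Ev_n'(\|\delta\|N)=E[Nv_n(\|\delta\|N)]/\|\delta\|$$
is bounded and tends to $Ev'(\tau N)$ in probability, and similarly for $a_w$. The covariance matrices of $a_v\delta$ and $a_w\delta$ have norm at most $c/\lambda$. By (5), replacing $a_v$ and $a_w$ by their limits changes $\operatorname{Cov}_\nu(a_v\delta,a_w\delta)$ by $o_P(n^{-1/2})$ in Frobenius norm.

This proves (8), with a remainder whose $E_x$-mean square is $o_P(1/n)$. Taking $v_n(a)=a$ and integrating over $x_1$ gives (9). The decomposition $V_0+V_{\ge1}$ gives (7). ∎

For a function $h$, put $\tilde h(r)=E[h(u)\,\|\,R=r]$. For $h\in C_c^\infty(\mathbb R)$, both $\tilde h$ and $\tilde h'=\tau^{-2}\operatorname{Cov}(h(u),u\,\|\,R=\cdot)$ are bounded. For such $h$ and $z=(x,y)$, define

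$$\varphi^h_S(z)=\langle h(y-x'b)\rangle_{S+z}=\frac{\langle(hf_n)(y-x'b)\rangle_S}{\langle f_n(y-x'b)\rangle_S}.$$

Let $\xi_n=\sqrt n\,x_1'C_Sx_2$, which is $O_*(1)$.

**Lemma A.3.**

*(a) $\|\Delta(x_2,r)-C_Sx_2\psi(r)\|=o_P(n^{-1/2})$, both for $r=r_2$ and along convergent deterministic sequences $r$.*

*(b) We have $\varphi^h_S(z_1)-\tilde h(r_1)\to0$ in $L^2$, and*
$$\sqrt n\big(\varphi^h_{S+z_2}(z_1)-\varphi^h_S(z_1)\big)+\xi_n\tilde h'(r_1)\psi(r_2)\to0\quad\text{in }L^2 .$$

*(c) The number $\tau$ solves (3). Every subsequential weak limit of $(\xi_n,x_1'e_S,x_2'e_S)$ has the form $(\xi,\tau N_1,\tau N_2)$, with independent components, standard normal $N_j$, and $E\xi^2=\chi$.*

*Proof.* Given $S,x_1,x_2$, the residuals $r_j$ are independent with uniformly bounded densities. They are also tight. Hence convergence in probability at each fixed value of $(r_1,r_2)$ implies convergence at the random value. The same applies to the residuals $y_j-x_j'b_S=r_j+o_P(1)$, which we use when applying Lemma A.2 to $\nu_S$.

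(a) We have $\Delta(x,r)=\int\delta f(r-x'\delta)\,d\hat\nu_S/\int f(r-x'\delta)\,d\hat\nu_S$. Apply (7) and (9), and replace $\hat C_S$ by $C_S$ using Lemma A.1(a).

(b) The first claim follows from (7) and boundedness. Put $F_j=f_n(y_j-x_j'b)$ and $H=(hf_n)(y_1-x_1'b)$. The increment $D=\varphi^h_{S+z_2}(z_1)-\varphi^h_S(z_1)$ equals

$$\frac{\operatorname{Cov}_{\nu_S}(H,F_2)\langle F_1\rangle_S-\langle H\rangle_S\operatorname{Cov}_{\nu_S}(F_1,F_2)}{\langle F_1F_2\rangle_S\langle F_1\rangle_S}.$$

Equations (7) and (8) give the second claim in probability. It remains to show $ED^4=O(n^{-2})$.

For $k=f_n$ or $k=hf_n$,
$$|k(u)-k(\bar u)|\le c|u-\bar u|\big\{(1+|u|)f_n(u)+(1+|\bar u|)f_n(\bar u)\big\}.$$
This is clear for $|u-\bar u|\ge1$. Otherwise it follows from $|\rho_n'(u)|\le c(1+|u|)$.

Couple $b\sim\nu_S$ and $\bar b\sim\nu_{S+z_2}$ optimally for $\mathcal W_4$, and write $E_c$ for expectation under this coupling. Put $u=y_1-x_1'b$, $\bar u=y_1-x_1'\bar b$, $d=E_cf_n(u)$ and $\bar d=E_cf_n(\bar u)$. Then

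$$|D|\,(d\vee\bar d)\le E_c|(hf_n)(u)-(hf_n)(\bar u)|+\|h\|_\infty E_c|f_n(u)-f_n(\bar u)| .$$

Hölder's inequality yields

$$D^4\bar d\le c\,E_c\Big[|x_1'(b-\bar b)|^4\big\{(1+|u|)^4f_n(u)+(1+|\bar u|)^4f_n(\bar u)\big\}\Big].$$

By Pitman's identity for $S+z_2$, we have $ED^4=E\int D^4\bar d\,dy_1$. Integrating over $y_1$ and then over $x_1$ bounds this by $cE\,\mathcal W_4(\nu_S,\nu_{S+z_2})^4=O(n^{-2})$.

(c) Apply (6) to $T=S+z_1$. Write $u_i(b)=y_i-x_i'b$, and take covariances under $\nu_T$. Taking the trace of the first identity, before and after multiplication by $C_T$, gives

$$p=\sum_i\operatorname{Cov}\big(u_i(b),\rho_n'(u_i(b))\big),\qquad \operatorname{tr}C_T=\sum_i\operatorname{Cov}\big(b,u_i(b)\big)'\operatorname{Cov}\big(b,\rho_n'(u_i(b))\big).\tag{10}$$

For $k(u)=u$ and $k=\rho_n'$, the functions $kf_n$ are uniformly Lipschitz. Equations (7) and (9) therefore give

$$\langle k(u_1(b))\rangle_T=\tilde k(r_1)+o_P(1),\qquad \operatorname{Cov}\big(b,k(u_1(b))\big)=-C_Sx_1\tilde k'(r_1)+o_P(n^{-1/2}).$$

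Here $\tilde k(r)=r-\tau^2\psi(r)$ and $\tilde k=\psi$, respectively. By Pitman's identity and concentration, the left sides are $O_*(1)$ and $O_*(n^{-1/2})$. We may thus pass to the limit in the expectations of (10).

Since $E[u_1\rho_n'(u_1)]=1=E[R\psi(R)]$, the first identity gives
$$\kappa=1-E[(R-\tau^2\psi(R))\psi(R)]=\tau^2E\psi(R)^2 .$$
In the second, use $n\|C_Sx_1\|^2-n\operatorname{tr}C_S^2\to0$ in $L^2$, and the convergence of the conditional law of $r_1$ to $g$. This gives
$$\tau^2=E[n\operatorname{tr}C_S^2]\;E[\psi'(R)(1-\tau^2\psi'(R))]+o(1).$$
Hence $E\xi_n^2=E[n\operatorname{tr}C_S^2]\to\chi$.

Finally, removing from $x_1$ and $x_2$ their components along $e_S$ changes $\xi_n$ by $O_*(n^{-1/2})$. Given $S$, what remains is independent of $(x_1'e_S,x_2'e_S)$. Since $\|e_S\|\to\tau$, the claimed independence follows. ∎

All subsequential limits $\tau$ agree, so these results hold along the full sequence.

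### A.3. Proof of Theorem 1

Let $\varphi_S(z)$ be a bounded test function, symmetric in $S$, and put $P\varphi_S=\int\varphi_S\,dP_n$. With $T=T_n$, and with $T^{[i]}$ the sample without observation $i$, define

$$Z[\varphi]=\frac1{\sqrt n}\sum_i\big(\varphi_{T^{[i]}}(x_i,y_i)-P\varphi_T\big),\qquad Z^\circ[\varphi]=\frac1{\sqrt n}\sum_i\big(\varphi_{T^{[i]}}(x_i,y_i)-P\varphi_{T^{[i]}}\big).$$

Put $D_{12}=\varphi_{S+z_2}(z_1)-\varphi_S(z_1)$ and $m_2=E[D_{12}\,\|\,S,z_2]$. Define $D_{21}$ and $m_1$ symmetrically. With $|S|=n-1$,

$$\|Z[\varphi]-Z^\circ[\varphi]\|_2\le\sqrt n\,\|m_2\|_2 .\tag{11}$$

For a second test function $\varphi^*$, and with $|S|=n-2$,

$$E\,Z^\circ[\varphi]Z^\circ[\varphi^*]=E\operatorname{Cov}_{P_n}(\varphi_{T^{[1]}},\varphi^*_{T^{[1]}})+(n-1)E[(D_{12}-m_2)(D_{21}^*-m_1^*)].\tag{12}$$

To see this, take an off-diagonal term and subtract $\varphi_S(z_1)-P\varphi_S$ and $\varphi^*_S(z_2)-P\varphi_S^*$ from its two factors. Each extra product vanishes on integration over $z_1$ or $z_2$.

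Now take $\varphi_S(z)=1\{y-x'\hat\beta_S\le s_n\}$, and define $\varphi^*$ with $t_n$. By the heat equation, $P\varphi_S$ is a Lipschitz function of $\|e_S\|^2$, with constant $\|f_n'\|_\infty/2$. Lemma A.1(c) gives $m_2=O_*(1/n)$. Moreover,
$$E|D_{12}|\le\|f_n\|_\infty E|x_1'\Delta(x_2,r_2)|=O(n^{-1/2}).$$
Thus (11) tends to zero, and the terms of (12) containing $m_2$ or $m_1^*$ are negligible. The first term of (12) tends to $G(s\wedge t)-G(s)G(t)$.

It remains to find the limit of $nE[D_{12}D_{21}^*]$. If $|r_1-s_n|>1$ and $D_{12}\ne0$, then $|x_1'\Delta(x_2,r_2)|\ge1$, an event of probability $O(n^{-2})$. The same argument applies to $r_2$. We may therefore substitute $r_1=s_n+v/\sqrt n$ and $r_2=t_n+w/\sqrt n$, with $|v|,|w|\le\sqrt n$.

Put $J(v,a)=1\{v\le a\}-1\{v\le0\}$. Up to $o(1)$, the quantity $nE[D_{12}D_{21}^*]$ equals

$$\iint E\Big[J\big(v,\sqrt n\,x_1'\Delta(x_2,r_2)\big)\,J\big(w,\sqrt n\,x_2'\Delta(x_1,r_1)\big)\prod_{j=1}^2f_n(r_j-x_j'e_S)\Big]dv\,dw ,$$

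where the $r_j$ are now deterministic. By Lemma A.1(b) and Markov's inequality, the integrand is at most $c(1+|v|+|w|)^{-4}$ in absolute value. By Lemma A.3, along a subsequence it converges almost everywhere to
$$g(s)g(t)\,E[J(v,\xi\psi(t))J(w,\xi\psi(s))].$$
Since $\int J(v,a)\,dv=a$, the integral tends to $\chi g(s)g(t)\psi(s)\psi(t)=\chi g'(s)g'(t)$. This limit does not depend on the subsequence. ∎

### A.4. The leave-one-out estimate is almost a posterior mean

Let $I$ be $(-\infty,s]$ or $(q_1,q_2]$, and let $Z_n(I)$ be the increment of $Z_n$ over $I$. By Theorem 1, $EZ_n(I)^2\to V_I$, where $V_I$ is $K(s,s)$ or $V$, respectively.

For $h\in C_c^\infty(\mathbb R)$ and $B>0$, draw $\theta$ from the density $\varpi(\theta)=B^{-1}\cos^2(\pi\theta/(2B))$ on $[-B,B]$. Given $\theta$, let the errors have density
$$f_{n,\theta}\propto f\exp(\theta h/\sqrt n).$$
These densities satisfy (C2) for all $M\ge M_0(h,B)$. The function $\tilde F_n$ is still computed under the realized parameters. Let $\mathcal D=\sigma(X,Y-X\hat\beta)$.

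**Proposition A.4.** *For every $\eta>0$, one can choose $h$ and $B$ so that*
$$\liminf_nE\operatorname{Var}(Z_n(I)\,\|\,\mathcal D)\ge V_I-\eta .$$

*Proof.* It suffices to make $\limsup_n\|E[Z_n(I)\,\|\,\mathcal D]\|_2$ arbitrarily small.

*Step 1: an exact identity.* Define $\varphi^h$ using $f_{n,\theta}$. Pitman's identity gives

$$\varphi^h_{T^{[i]}}(x_i,y_i)=E[h(u_i)\,\|\,\theta,\mathcal D],\qquad E[P\varphi^h_T\,\|\,\theta,\mathcal D]=\int hf_{n,\theta}.$$

Hence $Z[\varphi^h]$ has the same conditional expectation given $(\theta,\mathcal D)$ as the score
$$\Lambda=\frac1{\sqrt n}\sum_i\Big(h(u_i)-\int hf_{n,\theta}\Big)=\partial_\theta\log\prod_if_{n,\theta}(u_i).$$
Since $\varpi$ vanishes at $\pm B$, integration over $\theta$ gives $E[\Lambda+\varpi'/\varpi\,\|\,X,u_1,\dots,u_n]=0$. Therefore

$$\|E[Z[\varphi^h]\,\|\,\mathcal D]\|_2\le\|\varpi'/\varpi\|_2=\pi/B .\tag{13}$$

*Step 2: passing to functions of the residual.* For $w\in C_c^\infty(\mathbb R)$, let $Z[w]$ correspond to the test function $w(y-x'\hat\beta_S)$. Write $\|\cdot\|_g$ for the norm of $L^2(g)$.

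Consider the difference between $\varphi^h$ and this test function. By Lemmas A.1(b) and A.3, its increment satisfies
$$nED_{12}^2\to\chi\|\psi\|_g^2\|\tilde h'-w'\|_g^2 .$$
Both $\|m_2\|_2$ and $\|D_{12}-m_2\|_2$ are at most $\|D_{12}\|_2$. So (11) and (12) give

$$\limsup_n\|Z[\varphi^h]-Z[w]\|_2\le\|\tilde h-w\|_g+2\sqrt\chi\,\|\psi\|_g\|\tilde h'-w'\|_g .\tag{14}$$

Next, $Z[w]=-\int Z_n(t)w'(t)\,dt$, and the convergence in Theorem 1 is locally uniform. Therefore

$$E(Z_n(I)-Z[w])^2\to\operatorname{Var}\big((1_I-w)(R)\big)+\chi\Big(\int(1_I-w)g''\Big)^2\le c\,\|1_I-w\|_g^2 .\tag{15}$$

Here $c=1+\chi\|g''/g\|_g^2$ is finite because $g''/g=\psi^2-\psi'$. Both (14) and (15) hold uniformly in $\theta$, and hence under the prior.

*Step 3: approximation.* The functions $\tilde h$, $h\in C_c^\infty$, are dense in $L^2(g)$. Indeed, if $k$ is orthogonal to all of them, then $Ek(u+\tau N)=0$ for almost every fixed $u$, with absolute convergence. Uniqueness of the Laplace transform of $k(r)e^{-r^2/(2\tau^2)}$ gives $k=0$.

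Choose $h$ so that $\|1_I-\tilde h\|_g$ is small. Let $w$ be $\tilde h$ multiplied by a sufficiently wide smooth cutoff. Then (14) and (15) are small. Finally, take $B$ large in (13). ∎

If $f$ and $I$ are symmetric about zero, the even part of $h$ approximates at least as well. All the densities $f_{n,\theta}$ can then be taken symmetric.

### A.5. Proof of Theorem 2

Use the prior of Proposition A.4, with $\Sigma=I$. Independently, draw $\beta$ uniformly from a ball.

The vector $e_T=\beta-\hat\beta$ depends only on $X$ and the errors. For fixed $n$, as the radius grows, $\hat\beta$ therefore becomes independent of $(\theta,X,u_1,\dots,u_n)$ in total variation. Choose the radius so that the total variation error is at most $1/n$. Our losses are bounded, so we may assume exact independence.

In this model, $\beta$ has law $\nu_T$ given $(\theta,T_n)$. For functions of $\theta$, $X$ and the errors, conditioning on $T_n$ is the same as conditioning on $\mathcal D$.

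Let $a(x,r)\in[-1,1]$ be any function determined by $T_n$. With $x\sim N(0,I)$, put

$$Q(a)=E_x\!\int a(x,r)f_{n,\theta}(r-x'e_T)\,dr,\qquad \bar Q(a)=E_x\!\iint a(x,r)f(r-x'(b-\hat\beta))\,dr\,\hat\nu_T(db).$$

The quantity $\bar Q(a)$ is a function of $T_n$. Suppose that $E_x[1\wedge\int|a|\,dr]\le L_n^2$ for deterministic $L_n\le1$. We claim that

$$Q(a)-\bar Q(a)=O_*(L_n/\sqrt n).\tag{16}$$

First, $|f_{n,\theta}-f|\le cf/\sqrt n$, so replacing $f_{n,\theta}$ by $f$ costs at most $cL_n/\sqrt n$. Second, $f'$ is bounded and integrable, and $\|E_x[xk(x)]\|\le(E_xk^2)^{1/2}$ for every square-integrable $k$. Thus $e\mapsto E_x\int a(x,r)f(r-x'e)\,dr$ is $cL_n$-Lipschitz. Concentration under $\nu_T$ and Lemma A.1(a) now give (16).

Define
$$\zeta_n=\sqrt n\big(Q(1_I)-E[Q(1_I)\,\|\,T_n]\big).$$
Here $Q(1_I)$ is the $\tilde F_n$-probability of $I$, and $\hat F_n$ is $\mathcal D$-measurable. Proposition A.4 gives $\liminf E\zeta_n^2\ge V_I-\eta$. By (16), $\limsup E\zeta_n^4\le c_1$, where $c_1$ depends on $h$ and $B$ but not on $M$.

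For every $T_n$-measurable $U$, possibly infinite,

$$E[(\zeta_n+U)^2\wedge M]\ge E\zeta_n^2-45\,E\zeta_n^4/M .\tag{17}$$

To check this, condition on $T_n$ and put $k=\sqrt M/3$. If $|U|>2k$, the loss is at least $\zeta_n^21\{|\zeta_n|\le k\}$. Otherwise it is at least $(\zeta_n^2+2U\zeta_n)1\{|\zeta_n|\le k\}$. As $\zeta_n$ is conditionally centred, both bounds have conditional mean at least $E[\zeta_n^2-5\zeta_n^4/k^2\,\|\,T_n]$.

For $I=(-\infty,s]$, the error $\sqrt n(\tilde F_n(s)-W_n)$ has the form $\zeta_n+U$. For $M\ge M_0(h,B)$, the lower limit of the Bayes risk is thus at least $K(s,s)-\eta-45c_1/M$. The maximal risk is at least the Bayes risk, and $\eta$ was arbitrary. ∎

### A.6. Proof of Theorem 3

(i) We use the quantile argument of Ghosh (1971). Let $G_n$ be the distribution function of $f_n$ convolved with $N(0,E\|e_T\|^2)$. By Lemma A.1(c), $\|\tilde F_n-G_n\|_\infty=O_P(n^{-1/2})$. The density of $G_n$ converges uniformly to $g$, so its $\alpha_j$-quantile $q_{j,n}$ tends to $q_j$.

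Theorem 1 implies $Z_n(s_n)-Z_n(q_j)\to0$ in $L^2$ whenever $s_n\to q_j$. Since $\hat F_n$ is monotone and $\tilde F_n$ is uniformly Lipschitz, bracketing on finite grids gives

$$\sup_{|s-q_{j,n}|\le L/\sqrt n}|Z_n(s)-Z_n(q_j)|=o_P(1)\quad\text{for each }L .$$

Evaluating $\hat F_n$ at the ends of this window shows that $\hat q_j-q_{j,n}=O_P(n^{-1/2})$. In particular, $PI$ is short.

From $\hat F_n(\hat q_j-)\le\alpha_j\le\hat F_n(\hat q_j)$ we obtain $\sqrt n(\tilde F_n(\hat q_j)-\alpha_j)=-Z_n(q_j)+o_P(1)$. Hence
$$\sqrt n\big(\operatorname{cov}(PI)-(1-\alpha)\big)=Z_n(q_1)-Z_n(q_2)+o_P(1).$$
The loss is bounded and uniformly continuous, so Theorem 1 proves (i).

(ii) Work under the prior of Section A.5, with $I=(q_1,q_2]$. Put $a_n(x,r)=1\{x'\hat\beta+r\in A_n(T_n,x)\}$, so that $\operatorname{cov}(A_n)=Q(a_n)$. By (16), (7) and Scheffé's lemma,
$$\operatorname{cov}(A_n)=E_x\int a_n\,g\,dr+o_P(1).$$

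Since $I=\{g>\gamma\}$ up to an endpoint,

$$d_n:=E_x\int|a_n-1_I|\,|g-\gamma|\,dr=(1-\alpha)-\operatorname{cov}(A_n)+\gamma\big(\ell(A_n)-(q_2-q_1)\big)+o_P(1).\tag{18}$$

The left side is non-negative. Taking $h=0$, which is allowed for every $M$, proves (ii).

(iii) Choose $h$ and $B$ as in Proposition A.4, and let $(A_n)$ be short. By (18),
$$d_n\le|\operatorname{cov}(A_n)-(1-\alpha)|+o_P(1).$$
Hence there are $\eta_n\to0$ with $\sqrt n\,\eta_n\to\infty$ such that
$$P\big(d_n>\eta_n,\ |\operatorname{cov}(A_n)-(1-\alpha)|\le\eta_n/2\big)\to0 .$$

The event $E_n=\{d_n\le\eta_n\}$ is determined by $T_n$. Off $E_n$, the loss equals $M$, except on an event of vanishing probability. On $E_n$,

$$E_x\int|a_n-1_I|\,dr\le\operatorname{Leb}\{|g-\gamma|\le\sqrt{\eta_n}\}+\sqrt{\eta_n}\to0 .$$

Apply (16) to $(a_n-1_I)1_{E_n}$. It shows that, on $E_n$,
$$\sqrt n\big(\operatorname{cov}(A_n)-(1-\alpha)\big)=\zeta_n+U_n+o_P(1),$$
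where $U_n$ is a function of $T_n$. Put $U_n=\infty$ off $E_n$.

By (17), the lower limit of the Bayes risk is at least $V-\eta-45c_1/M$ for all $M\ge M_0(h,B)$. This bound does not depend on $(A_n)$, and $\eta$ was arbitrary. ∎
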